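# Study of the attainable precision in a Gaussian template fit with noisy systematic variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systematic variations in a binned likelihood fit are estimated from simulation. Their statistical noise constrains nuisance parameters just as a real shape does, so the reported uncertainty can be too small. We determine how much precision is really available in the linear Gaussian model of such a fit, with a known signal shape, $N$ bins and $M$ constrained nuisance parameters. For Gaussian template noise of known covariance, we construct an interval that covers for every $N$, $M$ and all true templates. Suppose further that the noise entries are independent with a small common variance $\tau^2$, that $\tau^2(N+M)$ is bounded, and that the templates obey a mild growth condition. Then the interval is asymptotically the shortest possible, including the constant, for each template matrix. The comparison includes methods that know the true templates up to rotations. It averages over these rotations, takes the worst case over the signal strength, and allows our interval an arbitrarily small extra fraction of simulation. No smoothness, sparsity or low rank is assumed, and $M$ may exceed $N$.

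## I. Introduction

Precision measurements at the Large Hadron Collider rely on binned fits with many nuisance parameters (NPs). The CMS fit of the $W$ boson mass has about 3000 bins and a few thousand NPs [2,3]. Xia [1] explained that an NP is over-constrained when its variation is large compared with the statistical uncertainty, and noted that such a fit may be too aggressive. This concern is serious when the variations come from Monte Carlo (MC) simulation. The three shape variations in the pseudo experiment of Ref. [1] are random numbers drawn bin by bin, and two of them are strongly constrained. The fit would behave in the same way if they were only MC noise.

Finite MC samples are usually treated with the likelihood of Barlow and Beeston [4] or one of its successors [5]. Alexe, Bendavid, Bianchini and Bruschini [3] showed that the usual intervals can under-cover even with large samples. In their example, several calibrations by pseudo experiments also fail, and they propose a heuristic interval. CMS inflated its MC uncertainty to restore coverage [2,3]. Another approach is to assume smooth templates [6]. None of these works determines how much of a constraint may legitimately be used.

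We answer this question in the linear Gaussian model with a known signal shape.

* Theorem 1 gives finite-sample coverage for Gaussian template noise of any known covariance.
* Theorem 2 gives a precision limit $\sigma_*$ for all tests and intervals, averaged over rotations of the templates. It assumes independent noise of common variance $\tau^2\le1$, with $\tau^2(N+M)$ bounded. This includes the regime in which MC noise changes the answer at leading order.
* Theorem 3 shows that an explicit interval reaches this limit, for small $\tau$ and under a growth condition, using an arbitrarily small extra fraction of MC.

For fixed $M$, the problem resembles regression with many instruments. The limiting variance there is due to Bekker [7], and Chioda and Jansson [8] proved optimality under invariance. Our fixed-$M$ formula has the same form. In high dimensions, our procedure borrows from spectral shrinkage [9,10] and its calibration by sample splitting [11]. The role of a target direction aligned with the covariance is studied in Ref. [12]. For prediction with noisy covariates, Ref. [13] gives minimax rates and instance-wise bounds, up to constants, for spectral estimators. To our knowledge, a sharp bound over all methods, with arbitrary spectrum and arbitrary alignment between signal and templates, is new.

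Section II treats one NP. Section III states the general results, and Section IV evaluates the limit in two cases. Section V is a summary. The proofs are in the appendices.

## II. A simple model

We use the large-count limit of the likelihood of Ref. [1]. Subtract the nominal background and divide bin $i$ by $\sqrt{n_i+\delta_i^2}$, where $n_i$ is the expected count and $\delta_i$ is the MC uncertainty of the nominal prediction. The product $\check\otimes$ of Ref. [1] becomes the ordinary scalar product. We choose the unit of the signal strength $\mu$ so that the known signal template $s$ has $|s|=1$. The data $y$ and the simulated variation $A$ are

$$
y=\mu s+\Delta\alpha+e,\qquad A=\Delta+\tau Z. \tag{1}
$$

Here $\Delta$ is the unknown true variation and $\tau>0$ is known. The variable $\alpha$ is the difference between the true NP and the auxiliary measurement used in the nominal prediction. The entries of $\alpha$, $e$ and $Z$ are independent standard Gaussians. Coverage therefore refers to repetitions of the data, the auxiliary measurements and the simulation.

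For one NP, write $\Delta=\lambda s+\Delta_\perp$ with $\Delta_\perp\perp s$, and let $A_\perp$ be the part of $A$ orthogonal to $s$. Put

$$
g=|\Delta_\perp|^2,\qquad t=N\tau^2 .
$$

These measure the real shape and the MC noise, respectively. Let $N\to\infty$ with $\lambda$, $g$ and $t$ fixed. Then $|A_\perp|^2\to g+t$, whereas $A_\perp\cdot\Delta_\perp\to g$. The estimator $(s-\beta A_\perp)\cdot y$ thus has limiting variance

$$
1+\beta^2(g+t)+(\lambda-\beta g)^2. \tag{2}
$$

The standard fit minimizes $|y-\mu s-A\alpha|^2+|\alpha|^2$. It reports the constraint $\hat\sigma_\alpha^2=1/(1+g+t)$ and uses $\beta=\lambda/(1+g+t)$. Its reported and actual variances for $\mu$ are

$$
\sigma_{\rm rep}^2=1+\frac{\lambda^2}{1+g+t},\qquad
\sigma_{\rm act}^2=\sigma_{\rm rep}^2+\frac{\lambda^2\,t(t+2)}{(1+g+t)^2}. \tag{3}
$$

The minimum of Eq. (2) is instead

$$
1+\frac{\lambda^2}{1+g^2/(g+t)}. \tag{4}
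$$

The fit counts $g+t$ as information on $\alpha$, while these estimators can use only $g^2/(g+t)$.

The term $t$ can be seen in Ref. [1]. Random variations of relative size $1$, $0.5$ and $0.1$ give fitted constraints of $0.26$, $0.48$ and $0.94$. Dividing $\hat\sigma_\alpha^{-2}-1$ by the squared size gives the nearly constant values $13.8$, $13.4$ and $13.2$.

## III. A realistic model

Now let $\Delta$, $A$ and $Z$ in Eq. (1) be $N\times M$ matrices. Then $y$ is independent of $A$, and

$$
y\sim\mathcal N(\mu s,C),\qquad C=I+\Delta\Delta^T .
$$

An MC sample of *relative size* $x$ gives templates with noise variance $\tau^2/x$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a confidence level $q\in(0,1)$, we define $z_q$ by $P(|\mathcal N(0,1)|\le z_q)=q$.

An estimator $w\cdot y$ with $w\cdot s=1$ has variance $w^TCw=|w|^2+|\Delta^Tw|^2$. With exact templates, the minimum is $\sigma_0^2=1/(s^TC^{-1}s)$. The standard fit replaces $\Delta$ by $A$, both to choose $w$ and to evaluate its variance. We first separate these two uses of the simulation.

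**Theorem 1 (coverage).** *Let $A_2$ be a Gaussian matrix with mean $\Delta$ and any known covariance. Let $w$ satisfy $w\cdot s=1$, and let $w$, $A_2$ and $y$ be independent. Let $\Lambda$ be the covariance of $A_2^Tw$ given $w$. Choose $u>0$ with $q'=q/(1-e^{-u})<1$, and set*

$$
\begin{aligned}
W&=|A_2^Tw|^2-\operatorname{tr}\Lambda+2\sqrt u\,\|\Lambda\|_F,\\
\hat\sigma^2&=|w|^2+\Big(\sqrt{W_+}+2\sqrt{2u\|\Lambda\|}\Big)^2 ,
\end{aligned} \tag{5}
$$

*where $W_+=\max(W,0)$. For all $N$, $M$, $\mu$ and $\Delta$, the interval $w\cdot y\pm z_{q'}\hat\sigma$ covers $\mu$ with probability at least $q$.*

This applies to the weights of the standard fit. Section II shows, however, that those weights can be inefficient. We now construct better ones.

Fix an integer $k\ge16$ and put $H=(AA^T)^{1/2}$. For $b=0,1,2,\ldots$, let $P_b$ project onto the eigenvectors of $H$ with eigenvalues in the *window* $[b\tau,(b+1)\tau)$. Call a window *crowded* if $\operatorname{rank}P_b>k$. Let $S(A)$ be the subspace spanned by

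* the single vector $P_bs$ for each crowded window, and
* the whole range of $P_b$ for every other window.

This subspace contains $s$. Define

$$
V(A)=\min\{w^TCw:\ w\in S(A),\ w\cdot s=1\},\qquad \sigma_*^2=\mathbb E\,V(A). \tag{6}
$$

A lower bound at a single $\Delta$ must exclude a method that simply guesses $\Delta$. We use the *orbit* of $\Delta$, which consists of the matrices $U\Delta O^T$ with $U$ and $O$ orthogonal and $Us=s$. These matrices have the same singular values and the same overlaps with the signal. Orbit averages are taken with Haar-distributed $U$ and $O$.

**Theorem 2 (precision limit).** *Fix $K>0$ and $q,\varepsilon,\eta\in(0,1)$. There is $k_0$ such that the following holds for all $k\ge k_0$, all $\tau\le1$, all $N,M$ with $\tau^2(N+M)\le K$, and all $s,\Delta$. Consider methods that use $y$ and an MC sample of relative size $1/(1+\eta)$. They may be randomized and may know the orbit of $\Delta$. Average their probabilities and expected lengths over this orbit.*

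*(a) For every test of $\mu=m$, there is a test of $\theta=0$ based on one observation $X\sim\mathcal N(\theta,(1-\varepsilon)^2\sigma_*^2)$ that has the same size. The powers of the two tests, at $\theta=\mu-m$, differ by at most $\varepsilon$ whenever $|\theta|\le\sigma_*/\varepsilon$.*

*(b) Every confidence set with coverage at least $q$ for all $\mu$ satisfies*

$$
\sup_\mu\ \mathbb E[\mathrm{length}]\ \ge\ (1-\varepsilon)\,2z_q\sigma_* . \tag{7}
$$

Part (a) also limits the power of searches and exclusions. A method that is unchanged by the rotations, such as the standard fit, performs equally at every point of the orbit. For such a method, the bounds hold at $\Delta$ itself. Smoothing uses the order of the bins and may do better for a smooth $\Delta$, but only at a cost elsewhere on the orbit.

The proof rests on an approximate symmetry. In a crowded window, the data vector is long. A small rotation can therefore absorb a shift of the data orthogonal to $P_bs$. The singular values in the window are nearly equal, so a matching rotation of the NPs restores $A$ to well within its MC noise. Such a shift is almost undetectable, and only the directions in $S(A)$ remain useful.

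To reach the limit, split the simulation into independent samples of relative sizes $1$, $\eta$ and $\eta$. Call the resulting templates $A$, $A_1$ and $A_2$.

1. From $A$, compute a matrix $Q$ whose columns are an orthonormal basis of $S(A)$.
2. From $A_1$, compute
$$
\tilde C=I+\Big(Q^TA_1A_1^TQ-\frac{M\tau^2}{\eta}I\Big)_+,\qquad
\hat w=\frac{Q\tilde C^{-1}Q^Ts}{s^TQ\tilde C^{-1}Q^Ts}, \tag{8}
$$
where $(\cdot)_+$ sets negative eigenvalues to zero.
3. From $A_2$, compute the interval of Theorem 1 with $w=\hat w$.

**Theorem 3 (the limit is reached).** *Fix $K>0$, $k\ge16$ and $q,\varepsilon,\eta\in(0,1)$. There are $u$ and $\delta_0>0$ with the following property. Suppose that $\tau\le\delta_0$, that $\tau^2(N+M)\le K$, and that*

$$
\text{at most }\delta_0/\tau^2\text{ singular values of }\Delta\text{ exceed }\delta_0/\tau . \tag{9}
$$

*Then, for every $\mu$, the interval above has coverage at least $q$ and*

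$$
\mathbb E[\mathrm{length}]\ \le\ (1+\varepsilon)\,2z_q\sigma_* . \tag{10}
$$

When $\tau^2$ is of order $1/N$, condition (9) holds for large $N$ if all but $o(N)$ singular values are $o(\sqrt N)$. Every NP may thus be strongly constrained.

Taking $k\ge k_0$ gives the main conclusion. Under the assumptions of Theorem 3, our interval uses no knowledge of $\Delta$, yet it is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best method designed for the orbit of $\Delta$. It uses $(1+\eta)(1+2\eta)$ times as much MC. Both factors can be made arbitrarily close to one.

## IV. Two solvable cases for illustration

The following limits are proved in Appendix D. They do not depend on $k$ and are continuous in the MC size.

*A few nuisance parameters.* Let $M\le k$ be fixed and write $\Delta=s\lambda^T+\Delta_\perp$, with $\Delta_\perp^Ts=0$. Keep $\lambda$ and $G=\Delta_\perp^T\Delta_\perp$ fixed, and let $N\to\infty$ with $N\tau^2\to t>0$. Then

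$$
\sigma_*^2\ \to\ 1+\lambda^T\big[I+G(G+tI)^{-1}G\big]^{-1}\lambda . \tag{11}
$$

In particular, Eq. (4) is the limit for all methods in the sense of Theorem 2. Table I shows some values.

**Table I.** Limiting uncertainties for one NP with $\lambda=3$, calculated from Eqs. (3) and (4). The coverage is that of the standard fit's nominal 68.3% interval.

| $g$ | $t$ | Exact templates $\sigma_0$ | Fit, reported | Fit, actual | Coverage | $\sigma_*$ |
|---|---|---|---|---|---|---|
| 0 | 1 | 3.16 | 2.35 | 3.50 | 50% | 3.16 |
| 0 | 13 | 3.16 | 1.28 | 3.26 | 31% | 3.16 |
| 4 | 4 | 1.67 | 1.41 | 2.16 | 49% | 2.00 |
| 13 | 13 | 1.28 | 1.15 | 1.93 | 45% | 1.48 |

Inflating the reported uncertainty can restore coverage, but it does not recover the best precision. For $g=t$ and $\lambda^2=t$, the ratio of $\sigma_{\rm act}^2$ to Eq. (4) diverges as $t\to\infty$.

*Many nuisance parameters.* Draw the entries of $\Delta$ independently from $\mathcal N(0,\omega^2)$. Let $M\to\infty$ with $M\omega^2\to a$, $M\tau^2\to a'$ and $N/M\to r$, all positive and finite. Put $\nu=a/(a+a')$. Then $\sigma_*^2$ tends in probability to the positive root of

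$$
x=1+\nu a'+\frac{\nu a\,x}{x+\nu a r}. \tag{12}
$$

The variance reported by the standard fit tends instead to the positive root of

$$
x=1+\frac{(a+a')x}{x+(a+a')r}.
$$

For $a=4$, $a'=1$ and $r=2$, the fit reports an uncertainty of $1.32$, while the limit is $1.66$.

## V. Summary

We have constructed an interval with finite-sample coverage for a linear Gaussian fit with noisy systematic variations. For independent noise of equal variance, and under the conditions of Theorems 2 and 3, the best attainable uncertainty is $\sigma_*$ of Eq. (6). It is reached with one spectral decomposition, one linear solve and two small held-out MC samples.

Suppose that the noise is unequal, with a known covariance between $\tau_-^2I$ and $\tau_+^2I$. By adding artificial noise, Theorem 2 applies with $\tau_-$ and Theorem 3 with $\tau_+$. We have not found the sharp constant in that case, or shown in general that the small extra fraction of MC can be removed. The constants $k_0$ and $\delta_0$ are not optimized, and no numerical study was made. Low counts, nonlinear interpolation, unconstrained NPs, noisy signal templates and correlations between nominal and variation noise are outside the model.

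## Appendix A: Proof of the coverage

Condition on $w$. Put $f=\Delta^Tw$ and $x=A_2^Tw\sim\mathcal N(f,\Lambda)$. We use the standard exponential bound for a Gaussian quadratic form (compare Ref. [14]). In a basis where $\Lambda$ is diagonal, for $\beta>0$,

$$
\begin{aligned}
\ln\mathbb Ee^{-\beta|x|^2}
&=-\sum_j\Big[\tfrac12\ln(1+2\beta\Lambda_{jj})+\frac{\beta f_j^2}{1+2\beta\Lambda_{jj}}\Big]\\
&\le-\beta(\operatorname{tr}\Lambda+|f|^2)+\beta^2v,
\end{aligned}
$$

where $v=\|\Lambda\|_F^2+2f^T\Lambda f$. By Chernoff's inequality, $|x|^2\ge\operatorname{tr}\Lambda+|f|^2-2\sqrt{uv}$ with probability at least $1-e^{-u}$. On this event,

$$
|f|^2\le W+2\sqrt{2u\|\Lambda\|}\,|f| .
$$

Hence $|f|\le\sqrt{W_+}+2\sqrt{2u\|\Lambda\|}$, so that $\hat\sigma^2\ge w^TCw$. Given $w$ and $A_2$, the error $w\cdot y-\mu$ is $\mathcal N(0,w^TCw)$. The coverage is therefore at least $q'(1-e^{-u})=q$. ∎

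## Appendix B: Proof of the precision limit

We use three standard facts.

**(F1)** A standard Gaussian $d\times M$ matrix $Y$ satisfies [15]

$$
P(\|Y\|>\sqrt d+\sqrt M+x)\le e^{-x^2/2},\qquad
\mathbb E\|YY^T-MI\|\le c(\sqrt{dM}+d),
$$

where $c$ is universal.

**(F2)** For a standard Gaussian vector $Y$ and a Borel set $\mathcal B$ [16],

$$
P(Y\in\mathcal B)\,P(\operatorname{dist}(Y,\mathcal B)\ge R)\le e^{-R^2/4}.
$$

**(F3)** Let $y$ be Gaussian with covariance $C$. Let the vector field $F$ and its weak derivative be square integrable, and let $\phi$ have a bounded gradient and $|\phi|\le1$. Then

$$
\big|\mathbb E[\nabla\phi\cdot F]\big|^2\le\mathbb E\big[F^TC^{-1}F+\|\nabla F\|_F^2\big].
$$

Indeed, integration by parts gives $\mathbb E[\nabla\phi\cdot F]=\mathbb E[\phi D]$, with $D=F^TC^{-1}(y-\mathbb Ey)-\operatorname{div}F$. The second-order Stein identity [17] gives $\mathbb ED^2=\mathbb E[F^TC^{-1}F+\operatorname{tr}((\nabla F)^2)]$.

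### 1. A rough comparison

Let $\tau\le1$, and put

$$
\zeta=\|A-\Delta\|,\qquad \kappa=2(1+\zeta),\qquad \ell_b^2=1+b^2\tau^2,\qquad J=\sum_b\ell_b^2P_b .
$$

By the triangle inequality, the quadratic forms $C$ and $I+H^2$ differ by at most a factor $(1+\zeta)^2$. Also, $J\preceq I+H^2\preceq(1+\tau)^2J$. Therefore

$$
\kappa^{-2}J\preceq C\preceq\kappa^2J. \tag{B1}
$$

The vector $J^{-1}s/(s^TJ^{-1}s)$ lies in $S(A)$. Using it in Eq. (6) gives

$$
\sigma_0^2\le V(A)\le\kappa^4\sigma_0^2 . \tag{B2}
$$

By (F1), every moment of $\kappa$ is bounded in terms of $K$.

### 2. Shifts that cannot be detected

Call $\phi(y,A)$ *invariant* if $\phi(Uy,UAO^T)=\phi(y,A)$ for all orthogonal $U,O$ with $Us=s$.

**Lemma.** *Let $\phi$ be invariant, with $0\le\phi\le1$ and $\|\nabla_A\phi\|_F\le1/(\tau\sqrt\eta)$. Fix matrices $A^\circ$ and $A$ with $\|A^\circ-\Delta\|\le\zeta_0$ and $\|A-A^\circ\|\le R\tau$. Let $w$ attain $V=V(A^\circ)$ in Eq. (6). For $|\theta|\le T\sqrt V$, put*

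$$
\rho=\theta\,(Cw/V-s).
$$

*Then, for $y\sim\mathcal N(\mu s,C)$,*

$$
|\mathbb E\phi(y+\rho,A)-\mathbb E\phi(y,A)|\le\frac{c\,(1+R)}{\sqrt{\eta k}}, \tag{B3}
$$

*where $c$ depends only on $\zeta_0$ and $T$.*

*Proof.* We may assume that $\phi$ is smooth with bounded derivatives. To see this, convolve it in $y$ with $\mathcal N(0,\epsilon I)$, which preserves the hypotheses, and let $\epsilon\to0$ in Eq. (B3).

In this proof $H$, $P_b$, $J$ and $S$ refer to $A^\circ$, and $\kappa=2(1+\zeta_0)$. Sums run over crowded windows. Let $\Pi_b$ project onto the part of window $b$ orthogonal to $P_bs$. Its rank $k_b$ is at least $k$. Moreover, $\Pi_bs=0$, and $\sum_b\Pi_b$ projects onto $S^\perp$.

*The size of the shift.* The Lagrange condition for Eq. (6) says that $Cw-Vs\perp S$. Hence $\rho=\sum_b\rho_b$, with $\rho_b=(\theta/V)\Pi_bCw$. Put $r_b=\rho_b/\ell_b$. By Eq. (B1),

$$
\sum_b|r_b|^2\le\frac{\theta^2}{V^2}\,w^TCJ^{-1}Cw\le\kappa^2T^2. \tag{B4}
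$$

It suffices to bound $|\mathbb E[\nabla_y\phi\cdot\rho]|$ for $y\sim\mathcal N(\mu s+v\rho,C)$, uniformly in $v\in[0,1]$.

Put $x_b=\Pi_by/\ell_b$. On the range of $\Pi_b$, this vector is Gaussian with mean $vr_b$ and covariance between $\kappa^{-2}I$ and $\kappa^2I$. It is the sum of $\mathcal N(0,\kappa^{-2}I)$ and an independent vector, so $|x_b|^2$ stochastically dominates $\kappa^{-2}\chi^2_{k_b}$. Since $k_b\ge16$,

$$
\begin{aligned}
\mathbb E|x_b|^{-2j}&\le(2\kappa^2/k_b)^j\qquad(j=1,2,4),\\
\big(\mathbb E(r_b\cdot x_b)^4\big)^{1/2}&\le\sqrt3\,\kappa^2(1+T^2)|r_b|^2 .
\end{aligned} \tag{B5}
$$

*A rotation of the data.* Define an antisymmetric matrix and a vector field by

$$
\Omega=\sum_b\frac{r_bx_b^T-x_br_b^T}{|x_b|^2},\qquad
F=\sum_b\ell_b\,\frac{r_b\cdot x_b}{|x_b|^2}\,x_b .
$$

Then $\Omega s=0$ and $\rho=\Omega y+F$. Direct calculation and Eq. (B1) give

$$
\|\Omega\|_F^2\le2\sum_b\frac{|r_b|^2}{|x_b|^2},\qquad
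F^TC^{-1}F\le\kappa^2\sum_b\frac{(r_b\cdot x_b)^2}{|x_b|^2},
$$

$$
\|\nabla_yF\|_F^2\le2\sum_b\Big[\frac{k_b(r_b\cdot x_b)^2}{|x_b|^4}+\frac{|r_b|^2}{|x_b|^2}\Big].
$$

By the Cauchy–Schwarz inequality and Eqs. (B4) and (B5), each of these three quantities has expectation at most $c/k$. The field $F$ is bounded and is smooth outside subspaces of codimension at least 16. Thus (F3) applies, and

$$
|\mathbb E[\nabla_y\phi\cdot F]|\le c/\sqrt k,\qquad \mathbb E\|\Omega\|_F\le c/\sqrt k. \tag{B6}
$$

*A matching rotation of the NPs.* Take the polar decomposition $A^\circ=HL$, where $LL^T$ projects onto the range of $H$ and $\|L\|\le1$. The matrix $\Omega'=L^T\Omega L$ is antisymmetric, and

$$
\Omega A^\circ-A^\circ\Omega'=(\Omega H-H\Omega)L .
$$

The matrix $\Omega$ connects only eigenvectors of $H$ in the same window, whose eigenvalues differ by at most $\tau$. Therefore $\|\Omega H-H\Omega\|_F\le\tau\|\Omega\|_F$. Replacing $A^\circ$ by $A$ gives

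$$
\|\Omega A-A\Omega'\|_F\le(1+2R)\,\tau\|\Omega\|_F .
$$

At each fixed $y$, differentiate the invariance of $\phi$ along the rotations generated by $\Omega$ and $\Omega'$. This yields

$$
|\nabla_y\phi\cdot\Omega y|=|\langle\nabla_A\phi,\Omega A-A\Omega'\rangle|\le\frac{1+2R}{\sqrt\eta}\,\|\Omega\|_F .
$$

Together with $\rho=\Omega y+F$ and Eq. (B6), this proves the lemma. ∎

### 3. Proof of Theorem 2(a)

Average the acceptance probability of the given test over $U$ and $O$. This gives an invariant function $\phi_0$, whose expectation at $\Delta$ is the orbit average for the original test. The templates used by the test have the law of $A+\tau\sqrt\eta\,Z'$, with an independent standard Gaussian $Z'$. Put

$$
\phi(y,A)=\mathbb E_{Z'}\,\phi_0(y,A+\tau\sqrt\eta\,Z').
$$

This function is invariant. Its derivative in a direction $B$ with $\|B\|_F=1$ is $\mathbb E[\phi_0\langle Z',B\rangle]/(\tau\sqrt\eta)$. It therefore satisfies the hypotheses of the lemma.

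Put $\sigma=(1-\varepsilon)\sigma_*$. The Paley–Zygmund inequality and Eq. (B2) give

$$
P(V(A)\ge\sigma^2)\ge\varepsilon^2\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\frac{\varepsilon^2}{\mathbb E\kappa^8}\ge2p,
$$

where $p>0$ depends only on $K$ and $\varepsilon$. Choose $\zeta_0=\zeta_0(K,\varepsilon)$ so that

$$
\mathcal B=\{A^\circ:\ V(A^\circ)\ge\sigma^2,\ \|A^\circ-\Delta\|\le\zeta_0\}
$$

has probability at least $p$. By (F2), there is $R=R(K,\varepsilon)$ such that $A$ lies at Frobenius distance less than $R\tau$ from $\mathcal B$ with probability at least $1-\varepsilon/2$. On this event, let $A^\circ$ be the first point within that distance in a fixed countable dense subset of $\mathcal B$. Let $w$ and $V\ge\sigma^2$ be the minimizer and minimum in Eq. (6) for $A^\circ$.

We now build a test from $X\sim\mathcal N(\theta,\sigma^2)$. Draw $A$ independently of $X$. If $A^\circ$ exists, add independent $\mathcal N(0,V-\sigma^2)$ noise to $X$ to obtain $X'$, and set

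$$
y=ms+X'\,\frac{Cw}{V}+y_0,\qquad y_0\sim\mathcal N\Big(0,\ C-\frac{Cww^TC}{V}\Big),
$$

with $y_0$ drawn independently. Given $A$, this $y$ has law $\mathcal N((m+\theta)s+\rho,C)$. If $A^\circ$ does not exist, draw $y\sim\mathcal N(ms,C)$. In both cases, accept with probability $\phi(y,A)$.

At $\theta=0$, the pair $(y,A)$ has exactly its law under $\mu=m$, so the sizes agree. For $|\theta|\le\sigma_*/\varepsilon$, apply the lemma with $T=1/[\varepsilon(1-\varepsilon)]$. The powers differ by at most $\varepsilon/2+c(1+R)/\sqrt{\eta k}$. Neither $c$ nor $R$ depends on $k$, so this is at most $\varepsilon$ for $k\ge k_0$. ∎

### 4. Proof of Theorem 2(b)

We use Pratt's relation between length and false coverage [18]. Write $z=z_q$, and choose $T>z$ with $P(|\mathcal N(0,1)|\le T-z)\ge1-\varepsilon/3$. Apply part (a) with accuracy

$$
\varepsilon'=\min\{\varepsilon/3,\ 1/T,\ \varepsilon z/(3T)\},
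$$

and put $\sigma=(1-\varepsilon')\sigma_*$.

Let $n_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and let $\Gamma(x)=\int_{-T\sigma}^{T\sigma}n_\sigma(x-\theta)\,d\theta$. The ratio $\Gamma/n_\sigma$ is even and increases with $|x|$. By the Neyman–Pearson lemma, every acceptance function $\psi$ with $\mathbb E_0\psi\ge q$ satisfies

$$
\int_{-T\sigma}^{T\sigma}\mathbb E_\theta\psi\,d\theta\ \ge\ \int_{-z\sigma}^{z\sigma}\Gamma(x)\,dx\ \ge\ 2z\sigma(1-\varepsilon/3).
$$

Let $\mathcal I$ be the confidence set. Apply part (a) to the test that accepts when $m\in\mathcal I$. For every $m$, we obtain

$$
\int_{|\mu-m|\le T\sigma}P_\mu(m\in\mathcal I)\,d\mu\ \ge\ 2z\sigma(1-\varepsilon/3)-2T\sigma\varepsilon'\ \ge\ (1-\varepsilon)\,2z\sigma_* .
$$

The expected length at $\mu$ is $\int P_\mu(m\in\mathcal I)\,dm$. Average it over $|\mu|\le\mu_0$, and keep only $|m|\le\mu_0-T\sigma$. The average is at least $(1-T\sigma/\mu_0)(1-\varepsilon)2z\sigma_*$. Letting $\mu_0\to\infty$ proves Eq. (7). ∎

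## Appendix C: Proof that the limit is reached

Coverage follows from Theorem 1. Fix $u$ so that $z_{q'}\le(1+\varepsilon/2)z_q$, and put $h=\tau/\sqrt\eta$. Below, $o(1)$ refers to $\delta_0\to0$, uniformly under the assumptions of Theorem 3.

*The dimension.* Let $d=\dim S(A)$. By Weyl's inequality and Eq. (9), at most $\delta_0/\tau^2$ singular values of $A$ exceed $\delta_0/\tau+\zeta$. Each window contributes at most $k$ dimensions, and at most its rank. Hence

$$
\tau^2d\le\delta_0+k(\delta_0+\tau\zeta+\tau^2),\qquad\text{so}\qquad\mathbb E[\tau^2d]=o(1). \tag{C1}
$$

*The weights.* Condition on $A$. Put $B=Q^T\Delta$ and $C_S=I+BB^T$. Then $Q^TA_1=B+hY$, with $Y$ a standard Gaussian $d\times M$ matrix. Let $\Pi$ project onto the row space of $B$, whose dimension is at most $d$. Define

$$
\tilde G=(B+hY)(B+hY)^T-Mh^2I,\qquad \xi=2h\|Y\Pi\|+h^2\|YY^T-MI\| .
$$

For every vector $v$, we have $|v^TBY^Tv|\le\|Y\Pi\|\,|B^Tv|\,|v|\le\|Y\Pi\|\,v^TC_Sv$. It follows that

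$$
-\xi C_S\preceq\tilde G-BB^T\preceq\xi C_S . \tag{C2}
$$

By (F1),

$$
\mathbb E[\xi\,|\,A]\le c\,(h\sqrt d+h^2\sqrt{dM}+h^2d). \tag{C3}
$$

Equation (C1) and $\tau^2M\le K$ now give $\mathbb E\xi=o(1)$.

If $\xi<1$, Eq. (C2) implies $\tilde G\succeq-\xi I$. Thus $(1-\xi)C_S\preceq\tilde C\preceq(1+2\xi)C_S$. Since $\hat w$ minimizes the quadratic form of $\tilde C$ on $S(A)$ subject to $w\cdot s=1$,

$$
\hat w^TC\hat w\le\frac{1+2\xi}{1-\xi}\,V(A). \tag{C4}
$$

We also need a bound that holds for every $\xi$. Put $C_1=I+(B+hY)(B+hY)^T$. Comparing eigenvalues gives $C_1/(1+Mh^2)\preceq\tilde C\preceq C_1$. The forms $C_1$ and $C_S$ differ by at most a factor $(1+\|A_1-\Delta\|)^2$. With Eq. (B2), this gives

$$
\hat w^TC\hat w\le(1+Mh^2)(1+\|A_1-\Delta\|)^4\kappa^4\,\sigma_0^2 . \tag{C5}
$$

The coefficient of $\sigma_0^2$ has a second moment bounded in terms of $K$ and $\eta$. Use Eq. (C4) when $\xi\le\sqrt{\mathbb E\xi}$. The remaining event has probability $o(1)$, and there we use Eq. (C5) and the Cauchy–Schwarz inequality. Since $\sigma_0\le\sigma_*$,

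$$
\mathbb E[\hat w^TC\hat w]\le(1+o(1))\,\sigma_*^2 . \tag{C6}
$$

*The reported uncertainty.* Condition on $\hat w=w$, and put $f=\Delta^Tw$. Here $\Lambda=h^2|w|^2I$, so

$$
\mathbb EW=|f|^2+2h^2\sqrt{uM}\,|w|^2,\qquad
\operatorname{Var}W=2Mh^4|w|^4+4h^2|w|^2|f|^2 .
$$

Both $h$ and $h^2\sqrt M\le\tau\sqrt K/\eta$ are $o(1)$. We also have

$$
\mathbb EW_+\le\mathbb EW+\sqrt{\operatorname{Var}W},\qquad
\hat\sigma\le\sqrt{|w|^2+W_+}+2h\sqrt{2u}\,|w| .
$$

Jensen's inequality gives $\mathbb E[\hat\sigma\,|\,w]\le(1+o(1))\sqrt{w^TCw}$. By Eq. (C6), $\mathbb E\hat\sigma\le(1+o(1))\sigma_*$. This proves Eq. (10) for small enough $\delta_0$. ∎

## Appendix D: Calculations for the solvable cases

*Equation (11).* The matrix $A^TA$ tends in probability to $\lambda\lambda^T+G+tI$. With probability tending to one, the zeroth window is therefore the kernel of $A^T$, and no other window is crowded. Then $S(A)$ is spanned by $s$ and the columns of $A$. The admissible weights are $w=s-A_\perp\beta$, where $A_\perp=(I-ss^T)A$.

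By the law of large numbers, the coefficients of their variance converge to those of

$$
1+\beta^T(G+tI)\beta+|\lambda-G\beta|^2 .
$$

This quadratic is strictly convex, and its minimum is Eq. (11). The bound $V\le1+|\lambda|^2$ gives convergence of the mean.

*Equation (12).* Put $\nu_M=\omega^2/(\omega^2+\tau^2)$. Given $A$, we have $\Delta=\nu_MA+\sqrt{\nu_M}\,\tau Y$, with $Y$ standard Gaussian. Apply Eqs. (C2) and (C3) with $B=\nu_MQ^TA$, $h=\sqrt{\nu_M}\,\tau$ and $d\le k(1+\|A\|/\tau)$. On $S(A)$, the form $C$ then agrees with

$$
\bar C=(1+\nu_MM\tau^2)I+\nu_M^2H^2
$$

up to a factor that tends to one in probability.

Replacing $H$ by $\sum_bb\tau P_b$ changes $\bar C$ by at most a factor $(1+\tau)^2$. The optimal weights for the replaced matrix lie in $S(A)$. Hence $V\cdot s^T\bar C^{-1}s\to1$ in probability. By rotation invariance of $A$, we also have $s^T\bar C^{-1}s-N^{-1}\operatorname{tr}\bar C^{-1}\to0$ in probability.

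We now use the Marchenko–Pastur law [19]. Let $X$ be an $N\times M$ matrix with independent $\mathcal N(0,v/M)$ entries, let $N/M\to r$, and let $x_0>0$. Then $N^{-1}\operatorname{tr}(x_0I+XX^T)^{-1}\to1/x$, where $x$ is the positive root of

$$
x=x_0+\frac{vx}{x+vr}.
$$

Taking $x_0=1+\nu a'$ and $v=\nu a$ shows that $V$ tends in probability to the root of Eq. (12). The bound $V\le1+|\Delta^Ts|^2$ gives uniform integrability, so $\sigma_*^2=\mathbb E[V\,|\,\Delta]$ has the same limit. Taking $x_0=1$ and $v=a+a'$ gives the variance reported by the standard fit. ∎
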